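# Pure Exploration with Structured Preference Feedback under Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best-arm identification when arms have $d$-dimensional features, utilities are linear, and each query shows at most $K$ arms and reveals only a noisy winner. We determine the minimax sample complexity, up to logarithmic factors, separately for every random utility model whose i.i.d. noise has a bounded density. For small $\epsilon$, finding an $\epsilon$-optimal arm with probability $1-\delta$ takes

$$\tilde\Theta\Big(\frac{d}{G(\epsilon/\sqrt d)^2}+\frac{d\log(1/\delta)}{G(\epsilon)^2}\Big)$$

queries. Here $G(t)$ is the largest probability, over $k\le K/2$, that two independent maxima of $k$ noise variables lie within $t$ of each other. No smoothness, log-concavity or moment condition is needed. One algorithm attains this rate without knowing the noise law, and its cost depends only logarithmically on the parameter norm. We also give a noise-agnostic stopping rule for exact identification.

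The formula settles when large subsets help. They do not help under the multinomial logit model. For other noise laws, subsets of size $d^{1/4}$ save a factor of $d$ on structured arms while saving nothing on independent arms.

## 1 Introduction

In preference-based bandits, a learner displays a few arms and observes which one a user picks. The standard account of this choice is a random utility model (RUM): the user adds independent noise to each utility and picks the largest sum. Gumbel noise gives the multinomial logit (MNL) model. When there are many arms, utilities are usually modelled as linear in known features.

Gupta, Saha and Katariya (2021) introduced best-arm identification in this structured setting under MNL winner feedback. They give an upper bound of $\tilde O(d^2/(\kappa^2K\Delta_{\min}^2))$, where $\Delta_{\min}$ is the smallest gap and $\kappa$ is a curvature constant, and a lower bound of order $d/\Delta_{\min}^2$. They also observe experimentally that their algorithms still work under Gaussian noise.

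Their work raises three questions.

1. What is the true sample complexity?
2. Do larger subsets reduce it? Their upper bound does not decide this, because their $\kappa$ is at most $e/K$ when utilities differ by at most one.
3. Does the learner need to know how the user makes choices?

We answer all three (Theorem 1). The sample complexity is governed by one concentration function $G$ of the noise, evaluated at the two scales $\epsilon$ and $\epsilon/\sqrt d$. The lower bound holds for each noise law, even when the learner knows it. The upper bound uses no model of the noise.

The difficulty in the upper bound is that there is no likelihood to maximize. The link function is unknown, and it may be exactly constant at large gaps. The learner is also confined to an arbitrary, possibly exponentially large, set of arms. We give a geometric procedure that makes $\tilde O(d)$ comparisons. Its error is at most a constant times the *Euclidean norm* of the errors of those comparisons, however they are answered. This property produces the scale $\epsilon/\sqrt d$ and makes the dependence on $\log(1/\delta)$ additive.

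The difficulty in the lower bound is that local quantities such as Fisher information give the wrong rate for irregular noise. We prove an inequality that bounds the information in a winner by how far that winner moves the posterior mean. The total movement of the posterior mean is in turn bounded by the total information. Together these give the sharp rate.

**Related work.** For arms without features, Saha and Gopalan (2019) show that MNL winner feedback does not benefit from large subsets. Saha and Gopalan (2020) treat general RUMs through a sensitivity constant that is given to the algorithm. Their lower bound uses an MNL instance with that constant, so it does not apply to each noise law. Vojnović and Yun (2017) study passive estimation under known regular noise and find gains from $K$ that range from constant to $K^2$. Alovisetti, Mussi and Metelli (2026) rank featureless items under unknown log-concave noise.

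With features, best-arm identification has been studied for numerical rewards (Soare et al., 2014; Maiti et al., 2026) and for known generalized linear links (Kazerouni and Wein, 2019; Jun et al., 2021). Lee, Yi and Oh (2025) study Plackett–Luce rankings. The bounds for nonlinear links contain an inverse curvature, exponential in the parameter norm, in at least one term. On the other hand, known-link methods can exploit a small or favourable arm set, whereas our bounds are worst case over arm sets.

Our algorithm builds on work about exact comparisons. Its second stage adapts the sample–sort–eliminate scheme of Kane et al. (2017), which Cohen-Addad et al. (2025) applied to linear optimization. The latter paper also uses cutting planes and the span of observed ties. Amplification of errors by $\sqrt d$ is familiar from misspecified linear bandits (Lattimore et al., 2020). Other information-theoretic lower bounds for adaptive estimation appear in Rajaraman et al. (2023) and Chen et al. (2024).

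## 2 Problem Setting

Throughout, $c$ and $C$ denote positive absolute constants, $\|\cdot\|$ is the Euclidean norm, and $\|x\|_W^2=x^\top Wx$.

Let $d,K\ge2$, and let $\mathcal A$ be a finite subset of the unit ball of $\mathbb R^d$. None of our bounds depends on $|\mathcal A|$. Arm $a$ has utility $u(a)=\langle\theta^*,a\rangle$ and gap $\Delta(a)=\max_b u(b)-u(a)$. When the best arm is unique, $\Delta_{\min}$ is the smallest positive gap.

A query is a list $x_1,\dots,x_k$ of arms with $2\le k\le K$. As in the algorithms of Gupta et al. (2021), an arm may be repeated. The learner observes the index

$$\arg\max_i\ \{u(x_i)+\xi_i\},$$

where the $\xi_i$ are fresh i.i.d. draws from a law $\nu$ with continuous distribution function $F$. An algorithm makes $\tau$ queries and returns an arm $\hat a$. It is *$(\epsilon,\delta)$-correct* if $\mathrm P(\Delta(\hat a)\le\epsilon)\ge1-\delta$.

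Let $M_k$ and $M_k'$ be independent, each the maximum of $k$ draws from $\nu$. Define

$$g_k(t)=\mathrm P(|M_k-M_k'|\le t),\qquad G(t)=\max_{1\le k\le K/2}g_k(t).$$

Suppose we show $k$ copies each of $a$ and $b$, where $u(a)-u(b)=t\ge0$. By symmetry, a copy of $a$ wins with probability $(1+g_k(t))/2$.

Independence of the noise alone forces the following regularity. The first part is a relative of the 123 theorem of Alon and Yuster (1995). The proof is in Appendix A.

**Lemma 1.** For every $t>0$ and every interval $I$,

$$\mathrm P(M_k-M'_l\in I)\le 2(1+|I|/t)\sqrt{g_k(t)g_l(t)}.$$

In particular,

$$g_k(r)\le 6(r/t)\,g_k(t)\quad\text{for } r\ge t. \tag{1}$$

Moreover, $g_k\le(k/l)^2g_l$ whenever $l\le k$.

Our algorithms need one crude bound on the signal-to-noise ratio. It enters only through its logarithm.

**Assumption 1.** The learner knows $\Lambda\ge2$ such that $G(s\|\theta^*\|)\le\Lambda s$ for all $s>0$.

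If $\nu$ has density at most $f_{\max}$, then $M_k$ has density at most $kf_{\max}$. Hence $\Lambda=2+KBf_{\max}$ works whenever $\|\theta^*\|\le B$.

For a given arm set, consider the least worst-case value of $\mathrm E\tau$ over algorithms that know $\nu$ and are $(\epsilon,\delta)$-correct for all $\|\theta^*\|\le B$. Let $n^*$ be its supremum over arm sets. Put

$$\Psi=\frac{d}{G(\epsilon/\sqrt d)^2}+\frac{d\log(1/\delta)}{G(\epsilon)^2}.$$

**Theorem 1.** Let $\nu$ have density at most $f_{\max}$, let $\delta\le1/4$, and let $\Lambda=2+KBf_{\max}$. Then

$$n^*\le C\,\Psi\log^{10}(K\Lambda\Psi).$$

If $G(\epsilon)\le10^{-5}$ and $B\ge10\epsilon$, then also $n^*\ge c\Psi$. The same bounds hold for exact identification over the instances with $\Delta_{\min}>\epsilon$.

Theorem 1 follows from Theorems 3 and 5 below. The condition on $G(\epsilon)$ says that one query barely distinguishes two arms whose gap is $\epsilon$. For MNL it reads $\epsilon\le c$.

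## 3 Confidence Bound

Fix a set $\mathcal K\subseteq\{1,\dots,\lfloor K/2\rfloor\}$ of block sizes. Write $J=|\mathcal K|$ and $\bar G=\max_{k\in\mathcal K}g_k$. By default $\mathcal K$ consists of the powers of two, so that $J\le\log_2K$ and, by Lemma 1, $\bar G\ge G/4$. Both $G$ and $\bar G$ satisfy (1).

Given an integer effort level $m\ge1$, set

$$\eta=\frac1{\Lambda\sqrt m},\qquad \ell=\log\frac d\eta,\qquad T=\lceil C_1d\ell^4\rceil,\qquad \gamma=\sqrt{\frac{8\log(8JT)}m},$$

where $C_1$ is a large absolute constant. Assumption 1 gives

$$\bar G(\eta\|\theta^*\|)\le m^{-1/2}\le\gamma/2. \tag{2}$$

**The subroutine Compare$(a,b)$.** For each $k\in\mathcal K$, query $k$ copies of $a$ together with $k$ copies of $b$, and do so $m$ times. Let $\hat\mu_k$ be the fraction of wins of $a$ minus the fraction of wins of $b$. If $\max_k|\hat\mu_k|\le\gamma$, answer *tie*. Otherwise take the $\hat\mu_k$ of largest absolute value, and answer $a\succ b$ if it is positive and $b\succ a$ if it is negative.

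With $t=u(a)-u(b)$, the mean of $\hat\mu_k$ is $\mu_k=\operatorname{sign}(t)\,g_k(|t|)$. By Hoeffding's inequality, the deviation $Z=\max_k|\hat\mu_k-\mu_k|$ satisfies

$$\mathrm P(Z>z)\le2Je^{-mz^2/2}. \tag{3}$$

The *slack* of a call is $0$ if it reports a correct strict preference, and $|t|$ otherwise. For a sequence of calls with slacks $s_i$, define

$$R=\Big(\eta^2\|\theta^*\|^2+\sum_is_i^2\Big)^{1/2}.$$

We do not try to make every answer reliable at level $\delta$. We control only $R$.

**Theorem 2.** Consider at most $T$ adaptively chosen calls. With probability at least $1-\delta$, both of the following hold.

(a) $\bar G(R)^2\le C\,(T\log(8JT)+\log(1/\delta))/m$.

(b) $R\le7\epsilon$ for every $\epsilon$ such that $\bar G(\epsilon/\sqrt T)>2\gamma$ and $\bar G(\epsilon)^2>16\log(e/\delta)/m$.

*Proof.* After a tie, every $|\mu_k|$ is at most $\gamma+Z$. After a wrong strict answer, the largest $|\hat\mu_k|$ is at most $Z$, so every $|\mu_k|$ is at most $2Z$. Hence every call satisfies $\bar G(s_i)\le2\max(\gamma,Z_i)$.

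Say that call $i$ is *bad* if $Z_i>\gamma$. Let $V_i=mZ_i^2/4$ and $v_0=m\gamma^2/4$. Conditionally on the past, (3) gives $\mathrm P(V_i>v)\le2Je^{-2v}$. Integrating this tail,

$$\mathrm E\exp(V_i\,\mathbb 1\{i\text{ is bad}\})\le1+4Je^{-v_0}\le1+1/T.$$

Thus $\mathrm E\exp(\sum_{\rm bad}V_i)\le e$. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_{\rm bad}\bar G(s_i)^2\le16\log(e/\delta)/m. \tag{4}$$

Every other call has $\bar G(s_i)\le2\gamma$.

For (a), assume $R>0$. By (1), $\bar G(x)\ge x\bar G(R)/(6R)$ for $0\le x\le R$. Square this inequality and sum it over $x=\eta\|\theta^*\|,s_1,s_2,\dots$ to obtain

$$\bar G(R)^2/36\le 1/m+4T\gamma^2+16\log(e/\delta)/m.$$

For (b), the slacks of the calls that are not bad are below $\epsilon/\sqrt T$, and so is $\eta\|\theta^*\|$ by (2). By (4), each bad slack is below $\epsilon$, so (1) gives $s_i\le6\epsilon\,\bar G(s_i)/\bar G(\epsilon)$. Applying (4) again yields $\sum_{\rm bad}s_i^2\le36\epsilon^2$. Therefore $R^2\le38\epsilon^2$. ∎

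## 4 Algorithm

### 4.1 Action-Selection Strategy

Algorithm 1 has two stages. The first divides the arms into $O(1/\eta)$ groups of nearly equal utility. It compares pairs that the current guess $z$ predicts to be tied. A strict answer cuts the set of candidate parameters through its centroid. A tie adds a direction along which utility varies little.

The second stage finds a good representative among these groups. For a sequence of arms $\mathbf q=(q_1,\dots,q_r)$, define

$$W_i=\eta^2I+\sum_{j<i}(q_j-q_{j+1})(q_j-q_{j+1})^\top,\qquad \mathcal R(\mathbf q)=\bigcup_{i\le r}\{x:\|x-q_i\|_{W_i^{-1}}\le1\}.$$

Suppose $\mathbf q$ is sorted by decreasing utility. A point of the $i$th ellipsoid can then exceed $u(q_i)$ by at most about $u(q_1)-u(q_i)$. So all of $\mathcal R(\mathbf q)$ can be discarded in favour of $q_1$, without estimating any gap.

> **Algorithm 1: Search$(\mathcal A,m)$**
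>
> Run the following attempt. If it is about to make call number $T+1$ to Compare, discard everything and start a new attempt.
>
> *Stage 1*
>
> 1. Set $\mathcal C=\{w:\|w\|\le2\}$ and $H=\eta^2I$. Throughout, $z$ denotes the centroid of the current $\mathcal C$.
> 2. While some $a,b\in\mathcal A$ satisfy $|\langle z,a-b\rangle|\le\eta/2$ and $\|a-b\|_{H^{-1}}>1$, call Compare$(a,b)$.
>    - After a tie, set $H\leftarrow H+(a-b)(a-b)^\top$.
>    - After a strict answer, say $a\succ b$, set $\mathcal C\leftarrow\mathcal C\cap\{w:\langle w-z,a-b\rangle\ge0\}$.
> 3. Group the arms by the value of $\lfloor2\langle z,a\rangle/\eta\rfloor$. Let $\mathcal B$ contain one arm from each group.
>
> *Stage 2*
>
> 4. While $\mathcal B\neq\emptyset$, perform a round:
>    - Draw $n_1$ arms uniformly and independently from $\mathcal B$, and remove duplicates.
>    - Sort them, best first, by randomized quicksort using Compare. Break ties by a fixed order on $\mathcal A$.
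>    - Start $\mathbf q$ with the first arm and scan the others in order. Append $x$ whenever $\|x-q_r\|_{W_r^{-1}}>1$, where $q_r$ is the current last element.
>    - Declare $q_1$ a finalist and set $\mathcal B\leftarrow\mathcal B\setminus\mathcal R(\mathbf q)$.
> 5. Quicksort the finalists and return the first.

The sample size $n_1=O(d\ell^2)$ is specified in Appendix B.

### 4.2 Stopping Criterion

Scaling $\theta^*$ and the noise together leaves the feedback unchanged. A learner who does not know $\nu$ therefore cannot certify a gap in units of utility. It can still certify the value of $\bar G$ at the gap, and this suffices for exact identification. For a large absolute constant $C_2$, let

$$w(m,\delta)=C_2\sqrt{\frac{T\log(8JT)+\log(1/\delta)}m}.$$

> **Algorithm 2: Identify$(\mathcal A,\delta)$**
>
> For $j=1,2,\dots$, with $m=2^j$, $\delta_j=\delta/(24j^2)$ and $w_j=w(m,\delta_j)$:
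>
> 1. Let $\hat a=\text{Search}(\mathcal A,m)$ and $\hat b=\text{Search}(\mathcal A\setminus\{\hat a\},m)$.
> 2. Call Compare$(\hat a,\hat b)$. If $\max_k\hat\mu_k>2w_j$, return $\hat a$.

## 5 Analysis

### 5.1 Sample Complexity: Upper Bound

The next two lemmas are proved in Appendix B.

**Lemma 2.** Whatever the answers of Compare, a completed attempt returns an arm with $\Delta(\hat a)\le8R$, where $R$ is computed from the calls of that attempt.

**Lemma 3.** Each attempt completes with probability at least $1/2$.

**Theorem 3.** Under Assumption 1, Search$(\mathcal A,m)$ makes at most $2TJm$ queries in expectation. For all $\epsilon>0$ and $\delta\in(0,1)$:

(a) With probability at least $1-\delta$, $\ \bar G(\Delta(\hat a))\le w(m,\delta)$.

(b) The algorithm is $(\epsilon,\delta)$-correct provided that

$$m\ge\frac{C\ell^4\log(8JT)}{\bar G(\epsilon/\sqrt d)^2}+\frac{C\log(2/\delta)}{\bar G(\epsilon)^2}. \tag{5}$$

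*Proof.* Attempts are i.i.d., and each makes at most $TJm$ queries. Lemma 3 therefore gives the expected cost. It also shows that any event is at most twice as likely for the returned attempt as for a single attempt.

Apply Theorem 2 with $\delta/2$. By Lemma 2 and (1), $\bar G(\Delta(\hat a))\le48\,\bar G(R)$, which proves (a).

For (b), use Theorem 2(b) with $\epsilon/56$ in place of $\epsilon$. By (1),

$$\bar G\Big(\frac{\epsilon}{56\sqrt T}\Big)\ge\frac{\bar G(\epsilon/\sqrt d)}{336\sqrt{T/d}},\qquad \bar G\Big(\frac\epsilon{56}\Big)\ge\frac{\bar G(\epsilon)}{336}.$$

So (5) implies both hypotheses, and $\Delta(\hat a)\le8R\le\epsilon$. ∎

Let $L=\log(J\Lambda\Psi)$. Since $\ell$ is logarithmic in $m$, condition (5) holds for $m=\lceil C'L^5\Psi/d\rceil$ with a large absolute constant $C'$. The expected cost is then $O(JL^9\Psi)$, which proves the upper bound in Theorem 1.

Search takes neither $\nu$, $\epsilon$ nor $\delta$ as input. At a given effort level, it meets all the guarantees allowed by (5) simultaneously.

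In the next theorem, $\tilde O$ hides powers of $J$, of $\log(d\Lambda)$, and of the logarithm of the bound itself.

**Theorem 4.** Suppose Assumption 1 holds and the best arm is unique. Then Identify$(\mathcal A,\delta)$ returns it with probability at least $1-\delta$, and

$$\mathrm E\tau=\tilde O\Big(\frac{d\,(d+\log(1/\delta))}{\bar G(\Delta_{\min})^2}\Big).$$

*Proof.* In epoch $j$, let $\Delta'$ be the gap of $\hat b$ within $\mathcal A\setminus\{\hat a\}$, and let $Z$ be the deviation of the last call. By Theorem 3(a) and (3), with probability at least $1-3\delta_j$,

$$\bar G(\Delta(\hat a))\le w_j,\qquad\bar G(\Delta')\le w_j,\qquad Z\le w_j. \tag{6}$$

Suppose (6) holds and the algorithm stops. Then $t=u(\hat a)-u(\hat b)$ is positive and $\bar G(t)>w_j\ge\bar G(\Delta')$. Hence $t>\Delta'$, so $\hat a$ is the best arm. Correctness follows because $\sum_j3\delta_j\le\delta$.

Let $j_0$ be the first index such that $3w_j<\bar G(\Delta_{\min})$ for all $j\ge j_0$. Then

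$$2^{j_0}=\tilde O\big((d+\log(1/\delta))/\bar G(\Delta_{\min})^2\big).$$

For $j\ge j_0$, (6) forces $\hat a$ to be the best arm and $\max_k\hat\mu_k>2w_j$. Epoch $j_0+i$ is therefore reached with probability at most $8^{-i}$. Its expected cost is at most $C(1+i)^4\,2^{j_0+i}JT_0$, where $T_0$ is the value of $T$ in epoch $j_0$. The earlier epochs cost $O(2^{j_0}JT_0)$ in total. Summing proves the bound. ∎

### 5.2 Sample Complexity: Lower Bound

For $v\in\mathbb R^k$, let $Y(v)=\arg\max_i(v_i+\xi_i)$, using the same noise for every $v$. Let $p(v)$ be the law of $Y(v)$.

The function $G$ was defined through queries with only two distinct arms. The next two lemmas, proved in Appendix C, show that it controls every query.

**Lemma 4.** Suppose $G(r)<1/256$ and $2\le k\le K$. Suppose that each of the vectors $v$ and $v+h$ has all its coordinates within $r$ of one another. Then $1/(6k)\le p_i(v)\le6/k$ for all $i$. Moreover, for all $i\ne j$ and $t>0$,

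$$\mathrm P\big(Y(v)=i,\ Y(v+h)=j\big)\le\frac{200\,G(t)}{k^2}\Big(1+\frac{|h_i-h_j|}t\Big).$$

**Lemma 5.** Suppose $G(\epsilon)\le10^{-5}$, $0<t\le\epsilon$ and $2\le k\le K$. For all $v,v'\in[-10\epsilon,10\epsilon]^k$,

$$\mathrm{KL}(p(v')\,\|\,p(v))\le C\,G(t)^2+C\,\frac{G(t)}t\,\langle p(v')-p(v),\,v'-v\rangle.$$

We also need a prior that is both well separated and sub-Gaussian. It is constructed in Appendix C.

**Lemma 6.** There is a set $\Sigma\subseteq\{\pm1\}^d$ with $|\Sigma|\ge\max(4,2^{d/2})$ whose elements are at Hamming distance greater than $d/20$ from one another, and for which a uniform $\sigma\in\Sigma$ satisfies $\mathrm E\sigma=0$ and $\mathrm Ee^{\langle x,\sigma\rangle}\le e^{C\|x\|^2}$ for all $x$.

**Theorem 5.** Let $\nu$ be any atomless law. Suppose $G(\epsilon)\le10^{-5}$ and $\delta\le1/4$. For each bound below there are an arm set and a family of parameters, all with $\|\theta^*\|\le10\epsilon$ and $\Delta_{\min}>\epsilon$, such that every algorithm that is $(\epsilon,\delta)$-correct on the family satisfies the bound on some member:

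$$\text{(a)}\quad\mathrm E\tau\ge\frac{c\,d}{G(\epsilon/\sqrt d)^2},\qquad\qquad\text{(b)}\quad\mathrm E\tau\ge\frac{c\,d\log(1/\delta)}{G(\epsilon)^2}.$$

In (b), the arms are orthonormal.

*Proof of (a).* Let $t=\epsilon/\sqrt d$ and $\mathcal A=\Sigma/\sqrt d$. Draw $\theta^*=10t\sigma$ with $\sigma$ uniform on $\Sigma$. All utilities lie in $[-10\epsilon,10\epsilon]$. The best arm is $\sigma/\sqrt d$, and an arm at Hamming distance $j$ from it has gap $20\epsilon j/d>\epsilon$.

Suppose $\mathrm E\tau\le\bar n$ for every $\sigma$. Truncate or pad the algorithm to exactly $n=\lfloor12\bar n\rfloor$ queries. By Markov's inequality it still recovers $\sigma$ with probability at least $2/3$. Let $\mathcal I$ be the mutual information between $\sigma$ and the history, including the learner's random seed. Fano's inequality gives

$$\mathcal I\ge\tfrac23\log|\Sigma|-\log2\ge cd. \tag{7}$$

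Let $\bar\theta_s$ be the posterior mean of $\theta^*$ after $s$ queries, so that $\bar\theta_0=0$. By the Donsker–Varadhan inequality and Lemma 6, the divergence of any posterior $\pi$ from the prior is at least $\sup_x\{\langle x,\mathrm E_\pi\sigma\rangle-C\|x\|^2\}$. Taking the supremum and averaging over histories,

$$\mathrm E\|\bar\theta_n\|^2\le Ct^2\,\mathcal I. \tag{8}$$

Now condition on the history before query $s$, which determines the query $x_1,\dots,x_k$. Let $y$ be its winner. Let $v$ and $v'$ be its utility vectors under two independent posterior draws. By convexity of KL, the conditional information in $y$ is at most $\mathrm E\,\mathrm{KL}(p(v')\|p(v))$. By Bayes' rule,

$$\mathrm E\langle p(v')-p(v),v'-v\rangle=2\sum_i\operatorname{Cov}(p_i(v),v_i)=2\,\mathrm E\langle\bar\theta_s-\bar\theta_{s-1},x_y\rangle\le2\,\mathrm E\|\bar\theta_s-\bar\theta_{s-1}\|.$$

The increments of the martingale $\bar\theta_s$ are orthogonal, so Cauchy–Schwarz gives

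$$\sum_{s\le n}\mathrm E\|\bar\theta_s-\bar\theta_{s-1}\|\le\big(n\,\mathrm E\|\bar\theta_n\|^2\big)^{1/2}.$$

Combining the chain rule for information with Lemma 5 and (8),

$$\mathcal I\le Cn\,G(t)^2+C\,G(t)\sqrt{n\,\mathcal I}.$$

Hence $\mathcal I\le Cn\,G(t)^2$. Together with (7), this proves (a).

*Proof of (b).* Take the standard basis vectors $e_1,\dots,e_d$ as arms. Let $\theta^1=2\epsilon e_1$, and let $\theta^j=\theta^1+4\epsilon e_j$ for $j\ge2$. Lemma 4 applies with $r=4\epsilon$, by (1).

Consider a query of size $k$ that contains $k_j$ copies of $e_j$. Passing from $\theta^1$ to $\theta^j$ can move the winner only from another position to one of these copies. By Lemma 4 with $t=\epsilon$, each such move has probability at most $1000\,G(\epsilon)/k^2$. The difference $D$ between the two winner laws therefore satisfies

$$\|D\|^2\le CG(\epsilon)^2\big(k_j/k^2+k_j^2/k^3\big).$$

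Bounding KL by $\chi^2$, the divergence between the two laws is at most $6k\|D\|^2\le CG(\epsilon)^2k_j/k$.

By Lemma 1 of Kaufmann et al. (2016), the expected sum of these divergences along a run under $\theta^1$ is at least $\log(1/(2.4\delta))$. Sum over $j\ge2$ and use $\sum_jk_j\le k$ to get

$$(d-1)\log\frac1{2.4\delta}\le CG(\epsilon)^2\,\mathrm E_{\theta^1}\tau.$$

Since $\delta\le1/4$, this proves (b). ∎

## 6 Examples

We now read off the dependence on $d$ and $K$. The calculations are in Appendix D.

### 6.1 Regular Noise

Suppose $\nu$ has a log-concave density $f$. Let $\lambda_K=Kf(F^{-1}(1-1/K))$ be its hazard rate at the upper $1/K$ quantile. Then

$$\min(1,\lambda_Kt)/864\le g_{\lfloor K/2\rfloor}(t)\le G(t)\le2\lambda_Kt. \tag{9}$$

For $\lambda_K\Delta_{\min}\le c$, the minimax sample complexity is therefore

$$\tilde\Theta\Big(\frac{d\,(d+\log(1/\delta))}{\lambda_K^2\Delta_{\min}^2}\Big).$$

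Identify attains it without knowing $\nu$ or $\Delta_{\min}$. By (9), we may take $\mathcal K=\{\lfloor K/2\rfloor\}$ and $\Lambda=2+2B\lambda_K$, so no factor of $\log K$ is hidden.

| Noise | Order of $\lambda_K$ | Complexity at constant $\delta$ |
|---|---|---|
| Gumbel (MNL) | $1$ | $d^2/\Delta_{\min}^2$ |
| Gaussian | $\sqrt{\log K}$ | $d^2/(\Delta_{\min}^2\log K)$ |
| Density $2(1-x)$ on $[0,1]$ | $\sqrt K$ | $d^2/(K\Delta_{\min}^2)$ |
| Uniform | $K$ | $d^2/(K^2\Delta_{\min}^2)$ |

The rate $d^2/(K\Delta_{\min}^2)$ highlighted by Gupta et al. (2021) is thus impossible under MNL with a constant independent of $K$. It is the correct rate for triangular noise.

### 6.2 Subsets That Help Only Structured Arms

For general noise, the two scales in $\Psi$ can respond differently to $K$. Let $\epsilon\le10^{-6}$, $K=\lceil d^{1/4}\rceil$ and $\alpha=\sqrt\epsilon/K$. Consider

$$\nu=(1-\alpha)\,\mathrm{Exp}(1)+\alpha\,\mathrm{Unif}\big[\log K,\ \log K+\epsilon/\sqrt d\big].$$

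For every $t\in[\epsilon/\sqrt d,\epsilon]$,

$$g_1(t)=\Theta(t),\qquad G(t)=\Theta(\epsilon). \tag{10}$$

At constant $\delta$, Theorem 1 shows that pairwise queries cost $\tilde\Theta(d^2/\epsilon^2)$, while queries of size up to $K$ cost $\tilde\Theta(d/\epsilon^2)$. This gain, of order $K^4$, is the largest possible for any noise law, because $G\le K^2g_1/4$ by Lemma 1.

On $d$ orthonormal arms, the same noise gives no gain beyond logarithms. A pairwise knockout tournament uses $\tilde O(d/\epsilon^2)$ queries, and Theorem 5(b) gives a lower bound of $\Omega(d/\epsilon^2)$ for size $K$. The value of large subsets for structured arms therefore cannot be inferred from the unstructured problem.

## 7 Conclusion

We determined, up to logarithmic factors, the minimax cost of linear best-arm identification from winner feedback for every i.i.d. noise law with a bounded density. One algorithm achieves it for all such laws.

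Several questions remain.

- The lower bound requires $G(\epsilon)$ to be below an absolute constant.
- The agnostic stopping rule matches the lower bound when $G(\Delta_{\min}/\sqrt d)$ has the order of $G(\Delta_{\min})/\sqrt d$, as it does for log-concave noise with small gaps. We do not know whether it is optimal among agnostic rules otherwise.
- For $K\ge4$ our algorithms repeat arms within a query. The lower bound also covers learners restricted to distinct arms, but we have no matching upper bound for them.
- We have not optimized the logarithms or the running time.

# Supplementary Material

## A Proof of Lemma 1

First let $I=[s,s+t]$. For $j\in\mathbb Z$, put

$$\alpha_j=\mathrm P\big(M_l'\in[jt,(j+1)t)\big),\qquad\beta_j=\mathrm P\big(M_k-s\in[jt,(j+1)t)\big).$$

Two draws in the same bin are within $t$ of each other, so $\sum_j\alpha_j^2\le g_l(t)$ and $\sum_j\beta_j^2\le g_k(t)$. By Cauchy–Schwarz,

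$$\mathrm P(M_k-M_l'\in I)\le\sum_j\alpha_j(\beta_j+\beta_{j+1})\le2\sqrt{g_k(t)g_l(t)}.$$

A general interval is covered by at most $1+|I|/t$ intervals of length $t$. Taking $l=k$ and $I=[-r,r]$ gives (1).

Finally, the law of $M_k$ is $kF^{k-1}\,dF$. For $l\le k$, this is at most $k/l$ times the law of $M_l$. Applying this to both maxima gives $g_k\le(k/l)^2g_l$. ∎

## B Sample Complexity: Upper Bound

### B.1 Proof of Lemma 2

*Stage 1.* We have $\|\theta^*\|_H^2=\eta^2\|\theta^*\|^2+\sum_{\rm ties}s_i^2\le R^2$. Two arms $a,b$ in the same group satisfy $|\langle z,a-b\rangle|\le\eta/2$. Since the loop has ended, they also satisfy $\|a-b\|_{H^{-1}}\le1$. By Cauchy–Schwarz,

$$|u(a)-u(b)|\le R. \tag{11}$$

*Quicksort.* Let $x_1,\dots,x_n$ be the output of one sort, and write $u_i=u(x_i)$. Let $\rho_i$ be the largest slack among the calls in which $x_i$ was the non-pivot, or $0$ if there were none. Each call has exactly one non-pivot, so $\|\rho\|\le R$.

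For $i<j$, let $x$ be the pivot of the last sublist containing both $x_i$ and $x_j$. It may be one of the two. In every case,

$$u_i+\rho_i\ge u(x)\ge u_j-\rho_j.$$

Therefore the sequence $y_j=\min_{i\le j}(u_i+\rho_i)$ is nonincreasing and satisfies

$$|u_j-y_j|\le\rho_j\quad\text{for all }j. \tag{12}$$

*One round of Stage 2.* Write $q_j=x_{i_j}$, where $1=i_1<i_2<\cdots$. The differences $y_{i_l}-y_{i_{l+1}}$ are nonnegative, so their Euclidean norm is at most their sum. By (12) and the triangle inequality,

$$\|\theta^*\|_{W_j}\le\eta\|\theta^*\|+\Big(\sum_{l<j}(u_{i_l}-u_{i_{l+1}})^2\Big)^{1/2}\le R+(y_1-y_{i_j})+2R.$$

Any $x$ in the $j$th ellipsoid thus satisfies

$$u(x)\le u_{i_j}+\|\theta^*\|_{W_j}\le y_1+4R\le u(q_1)+5R. \tag{13}$$

*Conclusion.* By (11), the representative of an optimal arm has gap at most $R$. It is removed in some round, so by (13) some finalist has gap at most $6R$. Applying (12) to the last sort, the returned arm is within $2R$ of the best finalist. ∎

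### B.2 Proof of Lemma 3

We use the standard determinant argument. Start from $W=\eta^2I$ and make $n$ updates $W\leftarrow W+vv^\top$, each with $\|v\|\le2$ and $\|v\|_{W^{-1}}>1$. Every update at least doubles the determinant. Bounding the determinant by the trace gives

$$2^n\le\big(1+4n/(d\eta^2)\big)^d.$$

Hence $n<n_0:=\lceil Cd\ell\rceil$. This bounds the number of ties in Stage 1. It also shows that every sequence $\mathbf q$ has length at most $n_0$. We set

$$n_1=1+\lceil n_0\log_2(10/\eta)\rceil.$$

*Stage 1.* By (3) and a union bound over at most $T$ calls, with probability at least $3/4$ every call in this stage has $Z\le\gamma/2$. Work on this event. If $\theta^*=0$, there are no strict answers. Otherwise let $\omega=\theta^*/\|\theta^*\|$.

An answer $a\succ b$ implies that $\mu_k>\gamma/2$ for some $k$. By (2), $\langle\omega,a-b\rangle>\eta$. Every $w$ within $\eta/4$ of $\omega$ then satisfies

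$$\langle w,a-b\rangle\ge\eta/2\ge\langle z,a-b\rangle.$$

So the ball of radius $\eta/4$ around $\omega$ remains inside $\mathcal C$.

By Grünbaum's theorem (1960), a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. There are consequently at most $3d\log(8/\eta)$ strict answers. For large $C_1$, Stage 1 ends within $T/2$ calls.

*Cost of a sort.* The rest of the proof holds conditionally on any outcome of Stage 1, and we ignore the cap on calls. Within one sort, each pair is compared at most once. We may therefore draw all answers in advance, obtaining a tournament that is independent of the random pivot choices.

Quicksort makes $O(n\log n)$ expected comparisons on any tournament with $n$ vertices (Ailon and Mohri, 2008). Indeed, every triple has a member that separates the other two when chosen as pivot. The expected number of pairs sharing a sublist thus shrinks by a factor of at least $3/2$ at each level, and each level costs at most $n$ comparisons. A round therefore costs $O(n_1\log n_1)=O(d\ell^3)$ calls in conditional expectation.

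*Number of rounds.* This step is a sample compression argument (Littlestone and Warmuth, 1986). Since $|\langle z,a\rangle|\le2$ and $\eta\le1/2$, we have $|\mathcal B|\le9/\eta$. There are thus at most $(10/\eta)^{n_0}$ possible sequences $\mathbf q$.

A fixed region $\mathcal R(\mathbf q)$ that contains less than half of $\mathcal B$ contains the whole sample with probability at most $2^{-n_1}$. The region built by the scan always contains the whole sample. By a union bound, each round removes at least half of $\mathcal B$ with conditional probability at least $1/2$. The expected number of rounds is therefore $O(\ell)$.

The finalists number $O(\ell)$ in expectation and never more than $9/\eta$, so the last sort costs $O(\ell^2)$ expected calls. In total, Stage 2 makes $O(d\ell^4)\le T/8$ calls in expectation. By Markov's inequality, it makes at most $T/2$ calls with probability at least $3/4$. Combining the two stages proves the lemma. ∎

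## C Sample Complexity: Lower Bound

### C.1 Proof of Lemma 4

Write $S=1-F$. We first show that

$$S(x+r)\ge S(x)/2\quad\text{whenever }S(x)\ge1/K. \tag{14}$$

Suppose this fails at $x$. Let $q=S(x)$ and $l=\max(1,\lfloor1/(2q)\rfloor)$. Then $l\le K/2$, $\ lq\ge1/4$ and $(l-1)q\le1/2$. Consequently,

$$\mathrm P(x<M_l\le x+r)\ge l\,(q/2)(1-q)^{l-1}\ge1/16.$$

This gives $g_l(r)\ge1/256$, a contradiction.

It follows from (14) that, for every $x$,

$$F(x+r)\le\frac{1+F(x)}2+\frac1{2K}\le\Big(1+\frac1K\Big)\frac{1+F(x)}2. \tag{15}$$

*Bounds on $p_i(v)$.* Choose $x$ with $S(x)=1/k$. Position $i$ wins if $\xi_i>x+r$ and all other noises are at most $x$. By (14),

$$p_i(v)\ge\frac{(1-1/k)^{k-1}}{2k}\ge\frac1{6k}.$$

In the other direction, $F(\xi_i)$ is uniform on $[0,1]$, so (15) gives

$$p_i(v)\le\mathrm E\,F(\xi_i+r)^{k-1}\le e\int_0^1\Big(\frac{1+y}2\Big)^{k-1}dy\le\frac6k.$$

*Change of winner.* Suppose $Y(v)=i$ and $Y(v+h)=j$. Then $\xi_i-\xi_j$ lies in a fixed interval $I$ of length at most $|h_i-h_j|$. Every other noise is at most $\min(\xi_i,\xi_j)+r$. With $n=\lfloor k/2\rfloor$, the probability of this event is at most

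$$\iint\mathbb 1\{x-y\in I\}\,F(x+r)^{n-1}F(y+r)^{n-1}\,dF(x)\,dF(y). \tag{16}$$

By (15) and the binomial theorem,

$$F(x+r)^{n-1}\,dF(x)\le\sqrt e\,\sum_{l=1}^n\binom{n-1}{l-1}\frac{2^{1-n}}{l}\cdot lF(x)^{l-1}\,dF(x).$$

The right side is a nonnegative combination of the laws of $M_1,\dots,M_n$. Since $\binom{n-1}{l-1}/l=\binom nl/n$, its total weight is at most $2\sqrt e/n\le6\sqrt e/k$. By Lemma 1, (16) is at most

$$72e\,G(t)\,(1+|I|/t)/k^2.$$

The claim follows because $72e<200$. ∎

### C.2 Proof of Lemma 5

The argument is an inexact form of the co-coercivity of a convex gradient, in the spirit of Devolder et al. (2014). Put $\beta=10^{-5}$ and

$$D=p(v')-p(v),\qquad Q=\langle D,v'-v\rangle,\qquad h=\frac{\beta kt}{G(t)}\,D,\qquad r=20\epsilon+\frac{12\beta t}{G(t)}.$$

Split $[-r,r]$ into intervals of lengths $40\epsilon$ and $24\beta t/G(t)$. Apply Lemma 1 to them at scales $\epsilon$ and $t$ respectively. This gives

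$$G(r)\le82G(\epsilon)+2G(t)+48\beta<1/256.$$

Lemma 4 applies to $v$ and to $v'$, so $|D_i|\le6/k$. Hence $|h_i|\le6\beta t/G(t)$, and Lemma 4 also applies to the pair $v$, $v+h$.

Let $Y=Y(v)$, $Y'=Y(v')$ and $Y^h=Y(v+h)$. By their definitions,

$$(v+\xi)_Y\ge(v+\xi)_{Y^h},\qquad(v+h+\xi)_{Y^h}\ge(v+h+\xi)_{Y'},\qquad(v'+\xi)_{Y'}\ge(v'+\xi)_Y.$$

Adding these inequalities cancels the noise and leaves

$$h_{Y'}-h_{Y^h}\le(v'-v)_{Y'}-(v'-v)_Y.$$

Taking expectations,

$$\langle D,h\rangle\le Q+\mathrm E|h_{Y^h}-h_Y|.$$

Next use Lemma 4, the inequality $|x|\le t/2+x^2/(2t)$, and $\sum_{i,j}(h_i-h_j)^2\le2k\|h\|^2$. They give

$$\mathrm E|h_{Y^h}-h_Y|\le100\,tG(t)+\frac{600\,G(t)}{kt}\|h\|^2=100\,tG(t)+600\beta\,\langle D,h\rangle.$$

Since $600\beta\le1/2$, we obtain $\langle D,h\rangle\le2Q+200\,tG(t)$. Substituting the definition of $h$,

$$k\|D\|^2\le\frac2\beta\Big(100\,G(t)^2+\frac{G(t)}t\,Q\Big).$$

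Finally, $\mathrm{KL}(p(v')\|p(v))\le\sum_iD_i^2/p_i(v)\le6k\|D\|^2$. ∎

### C.3 Proof of Lemma 6

For $d<20$, take the whole cube. For $d\ge20$, we use the Gilbert–Varshamov argument. Identify the cube with $\mathbb F_2^d$ and choose a uniformly random subspace of dimension $\lceil d/2\rceil$.

A fixed nonzero vector lies in this subspace or its dual with probability at most $2^{3/2-d/2}$. At most $2^{0.29d}$ vectors have weight at most $d/20$. Since $2^{3/2-0.21d}<1$, there is a subspace $\Sigma$ such that both it and its dual have minimum distance greater than $d/20$.

By the dual distance, any $\lfloor d/20\rfloor$ coordinates of a uniform $\sigma\in\Sigma$ are independent fair signs. In particular, $\mathrm E\sigma=0$. Let $x$ be a unit vector.

- If $2j\le d/20$, then $\mathrm E\langle x,\sigma\rangle^{2j}$ equals the corresponding moment for independent signs, which is at most $(2j)^j$.
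- If $2j>d/20$, then $\mathrm E\langle x,\sigma\rangle^{2j}\le d^j\le(40j)^j$.

The moment characterization of centred sub-Gaussian variables now gives the claim. ∎

## D Calculations for Section 6

**Proof of (9).** For a log-concave density, the function $\varphi(q)=f(F^{-1}(1-q))$ is positive and concave on $(0,1)$ (Bobkov, 1996). Thus $\varphi(q)/q$ is nonincreasing and $\varphi(q)/(1-q)$ is nondecreasing. It follows that

$$\varphi(q)\le\lambda_Kq\ \ \text{for }q\ge1/K,\qquad\lambda_Kq\le\varphi(q)\le2\lambda_K/K\ \ \text{for }q\le1/K.$$

At the upper $q$ quantile, $M_k$ has density $k(1-q)^{k-1}\varphi(q)$. For $k\le K/2$, this is at most $\lambda_K$, which gives the upper bound.

The interval between the upper $1/K$ and $1/(2K)$ quantiles has length

$$\int_{1/(2K)}^{1/K}\frac{dq}{\varphi(q)}\le\frac1{\lambda_K}.$$

For $k=\lfloor K/2\rfloor$, it contains $M_k$ with probability at least $\frac k{2K}(1-1/K)^{k-1}\ge1/12$. So $g_k(1/\lambda_K)\ge1/144$, and (1) gives the lower bound. ∎

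**Proof of (10).** Split the law $kF^{k-1}\,dF$ of $M_k$ according to the two components of $dF$. The exponential part has density at most $kF^{k-1}(1-F)\le1$. The uniform part has mass at most $k\alpha$. Hence

$$g_k(t)\le4t+(k\alpha)^2.$$

For $t\in[\epsilon/\sqrt d,\epsilon]$, this gives $G(t)\le5\epsilon$. Since $K^2\ge\sqrt d$, it also gives $g_1(t)\le5t$.

For the lower bounds, the exponential component alone gives $g_1(t)\ge(1-\alpha)^2(1-e^{-t})\ge t/2$. For $k=\lfloor K/2\rfloor$, the uniform part of the law of $M_k$ has mass at least

$$k\alpha\,F(\log K)^{k-1}\ge k\alpha\Big(1-\frac3{2K}\Big)^{k-1}\ge\frac{\sqrt\epsilon}{12}.$$

It is supported on an interval of length $\epsilon/\sqrt d\le t$. Therefore $G(t)\ge\epsilon/144$. ∎
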